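\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}

\def\cX{\mathcal X}
\def\RR{\mathbb R}
\def\bE{\mathbf E}
\def\bP{\mathbf P}
\def\bz{\mathbf z}
\def\px{\rho_X}
\def\calH{\mathcal H}
\def\calE{\mathcal E}
\def\calN{\mathcal N}
\def\calR{\mathscr R}
\def\calM{\mathcal M}
\def\calW{\mathcal W}
\def\tM{\widetilde M}
\def\ri{{\rm i}}
\def\id{\mathbf 1}
\DeclareMathOperator{\Var}{Var}

\title{The Critical Bandwidth of an Empirical\\ Minimum Error Entropy Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
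We determine how small a fixed bandwidth $h$ the empirical minimum error entropy (MEE) algorithm can use when the noise is symmetric and depends on the input. For noise bounded by $\tM$ and hypotheses bounded by $M$, Fan, Hu, Wu and Zhou proved regression consistency at the rate $n^{-1/2}$ when $h>4M+2\tM$. We show that the exact condition is $h\ge\tM$. We then find the worst-case squared error up to constant factors, uniformly as $h$ passes through $\tM$. For covering index $0<s<2$, it is of order $n^{-2/(2+s)}$ above the threshold, of order $n^{-1/\max\{3,\,2+s\}}$ at the threshold, and bounded away from zero below it. For unbounded symmetric noise there need not be a threshold: every closed subset of $(0,\infty)$ is the set of consistent bandwidths of some model. In particular, MEE can be consistent with both vanishing and diverging bandwidths, yet inconsistent at every fixed bandwidth.
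\end{abstract}

\section{Introduction}

The minimum error entropy (MEE) principle fits a predictor by making the distribution of its errors as concentrated as possible. It is one of the basic methods of information theoretic learning \cite{EP,Principe}. Its empirical form depends on a bandwidth, which affects both the speed of convergence and the function that is learned. The purpose of this paper is to find the limits of the fixed-bandwidth theory of Fan, Hu, Wu and Zhou \cite{FHWZ}.

Let $\bz=\{(x_i,y_i)\}_{i=1}^n$ be drawn independently from a probability measure $\rho$ on $\cX\times\RR$ with marginal $\px$, where
$$Y=f^*(X)+\epsilon,\qquad \bE(\epsilon|X)=0.$$
The error $E=Y-f(X)$ of a function $f$ has R\'enyi entropy $\calR(f)=-\log\int p_E^2$. Put $e_i=y_i-f(x_i)$ and $G_h(t)=(\sqrt{2\pi}h)^{-1}e^{-t^2/(2h^2)}$. Given a hypothesis space $\calH$, the MEE algorithm returns
$$f_\bz\in\arg\min_{f\in\calH}\calE_{h,\bz}(f),\qquad \calE_{h,\bz}(f)=-\frac1{n^2}\sum_{i,j=1}^nG_h(e_i-e_j).$$
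The population version of this objective is the information error $\calE_h(f)=-\bE\,G_h(E-E')$, where $E'$ is an independent copy of $E$. These functionals ignore additive constants, so accuracy is measured by
$$\Var(f-f^*)=\min_{b\in\RR}\|f+b-f^*\|^2_{L^2_{\px}}.$$
The algorithm is \emph{regression consistent} if $\Var(f_\bz-f^*)\to0$ in probability.

Much of the learning theory of MEE lets $h\to\infty$, so that the objective approaches a least squares objective \cite{HFWZ13,HFWZ15,HuFW}. When $h\to0$, regression consistency can fail even for bounded symmetric noise \cite[Example 5.1]{FHWZ}. Between these regimes lies the following result \cite[Theorem 2.13 and Proposition 7.4]{FHWZ}. Suppose that the conditional noise is symmetric and supported on $[-\tM,\tM]$, and that $\calH$ is bounded by $M$ and has covering index $s<2$. Then every fixed
\begin{equation}\label{old}
h>4M+2\tM
\end{equation}
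gives $\Var(f_\bz-f^*)=O(n^{-1/2})$ with high probability.

Fixed-scale results of the same kind were later obtained for the correntropy loss, which has no pairwise structure \cite{Feng15,FengYing}. For symmetric unimodal noise, $f^*$ is known to minimize the error entropy \cite{ChenGeman,CWZP}. The recent paper \cite{KW} gives rates for a Shannon entropy criterion. We know of no earlier work that finds the sharp form of \eqref{old} or proves lower bounds for the rate of MEE in this setting.

We make three contributions. (i) We replace \eqref{old} by the necessary and sufficient condition $h\ge\tM$. (ii) We prove matching upper and lower bounds for the worst-case error, jointly in $n$ and $h$ and with no logarithmic gap. (iii) We characterize the sets of bandwidths at which $f^*$ can minimize $\calE_h$ when the noise is only assumed symmetric.

\section{Main results}

The three theorems are stated here and proved in Sections 3--6. As usual, we assume that $f_\bz$ exists, and that it and the suprema below are measurable. All statements hold for every choice of the minimizer. Let $\calN_2(\calH,\varepsilon)$ be the supremum of the $L^2$ covering numbers of $\calH$ over all empirical measures.

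\begin{definition}\label{def:class}
Fix $\tM,M,c>0$ and $0<s<2$. The class $\calM$ consists of all pairs $(\rho,\calH)$, on any input space, such that
\begin{enumerate}
\item for every $x$, the law of $\epsilon$ given $X=x$ is symmetric and supported on $[-\tM,\tM]$;
\item $f^*\in\calH$, and $|f|\le M$ for all $f\in\calH$;
\item $\log\calN_2(\calH,\varepsilon)\le c\varepsilon^{-s}$ for all $\varepsilon>0$.
\end{enumerate}
\end{definition}

In \cite{FHWZ} a pair is \emph{MEE admissible} if (ii) and (iii) hold for some constants, the conditional noise densities exist and are uniformly bounded, and $\calH$ contains a global minimizer of $\calR$. Our upper bounds need neither of the last two properties.

The first result locates the threshold.

\begin{theorem}\label{thm:threshold}
Let the bandwidth $h>0$ be fixed.
\begin{enumerate}
\item If $h\ge\tM$ and $(\rho,\calH)\in\calM$, the minimizers of $\calE_h$ among all measurable functions are exactly the functions $f^*+b$, up to null sets, and MEE is regression consistent.
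\item If $h<\tM$, there is an MEE admissible pair with symmetric noise supported on $[-\tM,\tM]$ for which MEE is not regression consistent.
\end{enumerate}
\end{theorem}

An equal mixture of two Gaussians of variance $h^2$ is unimodal exactly when the means are at most $2h$ apart; see \cite{Beh}. Applied to the difference of two noise variables, this classical fact gives the condition $h\ge2\tM$. To reach $\tM$ we use the fact that the difference is a sum of two independent symmetric terms.

The second result describes the whole transition. Define
$$\calW_n(h)=\sup_{(\rho,\calH)\in\calM}\bE_\bz\Var(f_\bz-f^*),\qquad \delta=1-\frac{\tM^2}{h^2},\qquad \delta_\pm=\max\{\pm\delta,0\}.$$
With the convention $1/0=\infty$, put for $1\le s<2$
$$\Psi_n(\delta)=\delta_-+\min\Big\{n^{-\frac1{2+s}},\ n^{-\frac2{2+s}}\delta_+^{-1}\Big\},$$
and for $0<s<1$
$$\Psi_n(\delta)=\delta_-+\min\Big\{n^{-\frac13},\frac1{n\delta_+^2}\Big\}
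+\min\Big\{n^{-\frac1{2+s}},\ \big(n^2\delta_+^{3s}\big)^{-\frac1{4-s}},\ \big(n^2\delta_+^{4-s}\big)^{-\frac1{2+s}}\Big\}.$$

\begin{theorem}\label{thm:rate}
Let $\Lambda>1$. There are $C$ and $n_0$, depending only on $\tM,M,c,s,\Lambda$, such that
$$C^{-1}\Psi_n(\delta)\le\calW_n(h)\le C\,\Psi_n(\delta)\qquad\text{for all } n\ge n_0\text{ and }\tM/\Lambda\le h\le\Lambda\tM.$$
In particular, for fixed $h$ and $n\to\infty$,
$$\calW_n(h)\asymp\begin{cases} n^{-2/(2+s)},& h>\tM,\\ n^{-1/\max\{3,\,2+s\}},& h=\tM,\\ 1,&h<\tM.\end{cases}$$
\end{theorem}

Thus the rate $n^{-1/2}$ of \cite{FHWZ} improves at every fixed $h>\tM$ and fails at $h=\tM$. For bandwidths in the stated range that vary with $n$, the formula for $\Psi_n$ shows that $\calW_n(h)=O(n^{-1/2})$ if and only if eventually
$$\delta\gtrsim n^{-(2-s)/(2\max\{2+s,\,4-s\})}.$$
The lower bound concerns the MEE algorithm, not all estimators, and the worst pair may depend on $n$ and $h$. It remains valid if the noise must have a bounded density, provided the density bound may depend on the model.

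Rates such as $n^{-1/3}$ are familiar when a finite-dimensional objective has a quartic minimum; see \cite{EH}. The use of a specially built class to make empirical minimization overfit goes back at least to \cite{BM}. Here the two effects interact. The gain from overfitting in many directions pays for a large displacement in a single flat direction.

The number of modes of a Gaussian-smoothed distribution is monotone in the bandwidth \cite{Silverman}. Together with Theorem \ref{thm:threshold}, this might suggest that every symmetric model has a critical bandwidth of its own. The last result shows that this is false. By continuity in $h$, the set of bandwidths at which $f^*$ minimizes $\calE_h$ is closed in $(0,\infty)$. There is no other restriction on it.

\begin{theorem}\label{thm:closed}
Let $F$ be any relatively closed subset of $(0,\infty)$. There is an MEE admissible pair with symmetric conditional noise and $\bE\epsilon^2<\infty$ such that
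\begin{enumerate}
\item for fixed $h\in F$, $f^*$ is the unique minimizer of $\calE_h$ up to constants, and MEE is regression consistent;
\item for fixed $h\notin F$, $f^*$ does not minimize $\calE_h$, and MEE is not regression consistent;
\item $f^*$ minimizes $\calR$, and MEE is regression consistent both when $h\to\infty$ and when $h\to0$ with $h^2\sqrt n\to\infty$.
\end{enumerate}
\end{theorem}

For example, $F$ may be empty, a single point, or a Cantor set.

\section{The critical bandwidth}

In Sections 3--5 we divide $Y$ and all hypotheses by $h$. The bandwidth becomes $1$, the noise bound becomes $a=\tM/h$, and $\delta=1-a^2$. We keep the letters $M$ and $c$ for the rescaled constants, which stay in compact subsets of $(0,\infty)$ when $a\in[1/\Lambda,\Lambda]$. The constants implied by $\lesssim$ and $\asymp$ depend only on the parameters listed in Theorem \ref{thm:rate}. Write
$$K(t)=e^{-t^2/2},\qquad Q(f)=\sum_{i,j=1}^nK(e_i-e_j),\qquad D(f)=\sqrt{2\pi}\,\big(\calE_1(f)-\calE_1(f^*)\big).$$
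Then $f_\bz$ maximizes $Q$ over $\calH$. For $v,v'\in[0,1]$ let
\begin{equation}\label{lambda}
\lambda(v,v')=(1-v)(1-v')+vv'=\tfrac12+2\big(v-\tfrac12\big)\big(v'-\tfrac12\big).
\end{equation}

\begin{lemma}\label{lem:key}
Let $W=p\sigma+q\sigma'$, where $p,q\in[0,1]$ and $\sigma,\sigma'$ are independent uniform signs. For every $t\in\RR$,
$$\bE K(W)-\bE K(W-t)\ge\tfrac1{200}K(t)\big(\lambda(p^2,q^2)\,t^2+t^4\big).$$
\end{lemma}

\begin{proof}
Put $\mu_k=\bE[W^{2k}K(W)]/\bE K(W)$. By symmetry, $\bE K(W-t)=K(t)\,\bE[K(W)\cosh tW]$. Expanding $e^{t^2/2}$ and $\cosh$ gives
\begin{equation}\label{series}
\bE K(W)-\bE K(W-t)=K(t)\,\bE K(W)\sum_{k\ge1}\frac{(2k-1)!!-\mu_k}{(2k)!}\,t^{2k}.
\end{equation}
Under the law reweighted by $K(W)$, the variable $W^2$ equals $(p+q)^2$ with probability $1/(1+e^{2pq})$ and $(p-q)^2$ otherwise. Hence $\mu_1=p^2+q^2-2pq\tanh(pq)$. Since $\tanh y\ge3y/4$ on $[0,1]$,
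$$1-\mu_1\ge(1-p^2)(1-q^2)+\tfrac12p^2q^2\ge\tfrac12\lambda(p^2,q^2).$$
Next, $1+e^y\ge2+y+y^2/2\ge3y$ for $y\ge0$, so
$$\mu_2=(p-q)^4+\frac{8pq(p^2+q^2)}{1+e^{2pq}}\le\tfrac43\big((p-q)^2+p^2+q^2\big)=\tfrac83(p^2-pq+q^2)\le\tfrac83.$$
Finally, $W^2\le4$ gives $\mu_k\le4\mu_{k-1}$, and so $\mu_k\le(2k-1)!!$ for $k\ge3$. The series in \eqref{series} is therefore at least $\lambda(p^2,q^2)t^2/4+t^4/72$. Jensen's inequality gives $\bE K(W)\ge1/e$, and $72e<200$.
\end{proof}

Suppose that $a\le1$. Set $v(x)=\bE(\epsilon^2|X=x)$ and $t_{xu}=(f-f^*)(x)-(f-f^*)(u)$. Apply the lemma conditionally on two independent inputs and on the absolute values of their noise. Since $\lambda$ is affine in each argument, every measurable $f$ satisfies
\begin{equation}\label{compare}
D(f)\ge\frac1{200}\iint K(t_{xu})\Big(\lambda\big(v(x),v(u)\big)t_{xu}^2+t_{xu}^4\Big)\,d\px(x)\,d\px(u).
\end{equation}

The quadratic term vanishes when a noiseless input is paired with an input whose noise is $\pm1$. Our examples are built from such pairs. For any $a>0$ and $\varsigma\in\{-1,1\}$,
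\begin{equation}\label{split}
K(a\varsigma-t)-K(a)=K(a)\big(\varsigma\psi(t)-\ell(t)\big),
\end{equation}
where $\psi(t)=K(t)\sinh at$ and $\ell(t)=1-K(t)\cosh at$. For $0\le t\le\frac12$ we have $\psi'(t)\ge aK(t)(1-t^2)\cosh at$ and $K(t)\cosh at\ge(1-t^2/2)(1+a^2t^2/2)$. Thus
\begin{equation}\label{psiell}
\psi'(t)\ge\frac a2,\qquad \ell(t)\le\frac{\delta t^2}2+\frac{a^2t^4}4,\qquad 0\le t\le\tfrac12.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
The description of the minimizers in (i) follows from \eqref{compare}. Consistency follows from the upper bound of Theorem \ref{thm:rate}, proved in Section 5.

For (ii) we use the following \emph{two-point model}. The input is uniform on $\{0,1\}$ and $f^*=0$. The noise is $0$ at $x=0$ and uniform on $\{-a,a\}$ at $x=1$. For $f_t=t\id_{\{1\}}$, \eqref{split} gives $D(f_t)=K(a)\ell(t)/2$. As $\delta<0$, this is negative for some small $t>0$ by \eqref{psiell}.

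Now replace the noise by
\begin{equation}\label{smooth}
(1-\zeta)\epsilon+\zeta aU,\qquad U\text{ independent and uniform on }[-1,1].
\end{equation}
The new noise is symmetric, is bounded by $a$, and has bounded conditional densities. For small $\zeta>0$ we still have $D(f_t)<0$. The entropy $\calR$ is minimized when the inner product of the two conditional error densities is largest, which happens at $f_{(1-\zeta)a}$. Thus $\calH=\{0,f_t,f_{(1-\zeta)a}\}$ gives an admissible pair. By the law of large numbers, $Q(f_t)>Q(0)$ with probability tending to one. On that event $f_\bz$ is one of two fixed nonconstant functions.
\end{proof}

\section{Lower bounds for the convergence rate}

We first rewrite $\Psi_n$ in a form suited to both bounds. Define
$$\Gamma(\kappa)=\Big(\frac{\kappa^{s-1}}n\Big)^{\frac2{2+s}},\qquad
\Theta(\kappa)=\min\Big\{\sqrt{\kappa\Gamma(\kappa)},\frac{\Gamma(\kappa)}{\delta_+}\Big\},\qquad \kappa_n=n^{-\frac2{8+s}},$$
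and let $\mathcal I=[\max\{\delta_+,\kappa_n\},1]$. Note that
\begin{equation}\label{gam}
\Gamma(\kappa_n)=\kappa_n^3,\qquad \Gamma(\kappa)\le\kappa^3\quad\text{for }\kappa\ge\kappa_n.
\end{equation}

\begin{lemma}\label{lem:var}
We have $\Psi_n(\delta)\asymp\delta_-+\min\{n^{-1/3},(n\delta_+^2)^{-1}\}+\max_{\kappa\in\mathcal I}\Theta(\kappa)$.
\end{lemma}

\begin{proof}
The first entry of $\Theta$ increases with $\kappa$ and equals $n^{-1/(2+s)}$ at $\kappa=1$. If $s\ge1$ or $\delta_+=0$, the maximum is therefore $\Theta(1)$. For $s\ge1$ the middle term can be dropped, since it is at most $\min\{n^{-1/3},n^{-2/3}/\delta_+\}\le\Theta(1)$.

Let $s<1$ and $\delta>0$. The second entry now decreases. The entries cross at $\kappa_*=(n\delta^{2+s})^{-2/(4-s)}$, where both equal $(n^2\delta^{3s})^{-1/(4-s)}$. The maximum is the least of this value, the first entry at $1$, and the second entry at the left endpoint of $\mathcal I$. If $\delta\ge\kappa_n$, the last of these is $(n^2\delta^{4-s})^{-1/(2+s)}$. If $\delta<\kappa_n$, then $\kappa_*>\kappa_n$. The second entry then exceeds the crossing value at both $\kappa_n$ and $\delta$, so the same formula holds.
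\end{proof}

The next two propositions account for the three terms.

\begin{proposition}\label{prop:two}
For $n\ge n_0$, $\calW_n(h)\gtrsim\delta_-+\min\{n^{-1/3},(n\delta_+^2)^{-1}\}$.
\end{proposition}

\begin{proof}
Take the two-point model with $\calH=\{0,f_t\}$. This pair lies in $\calM$ for $0<t\le t_0$, where $t_0\le\frac12$ is a small constant, and $\Var f_t=t^2/4$. Let $N$ be the number of observations at $x=1$ and let $S$ be the sum of their noise signs. By \eqref{split},
$$Q(f_t)-Q(0)=2(n-N)K(a)\big(S\psi(t)-N\ell(t)\big).$$

If $\delta<0$, take $t^2=\min\{t_0^2,\delta_-/a^2\}\asymp\delta_-$. Then $\ell(t)<0$, so $f_\bz=f_t$ whenever $S\ge0$ and $0<N<n$. This event has probability at least $\frac12-2^{1-n}$.

If $\delta\ge0$, take $t=\min\{n^{-1/6},n^{-1/2}/\delta\}$. Then $\ell(t)\le t/\sqrt n$ and $\psi(t)\ge at/2$. So $f_\bz=f_t$ whenever $N<n$ and $S>2\Lambda\sqrt n$. By the central limit theorem, the probability of this event has a positive limit. When $\delta<0$ we may also use noise of size $1$ in place of $a$, which gives the bound $n^{-1/3}$ there too.
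\end{proof}

\begin{proposition}\label{prop:cube}
For $n\ge n_0$ and every $\kappa\in\mathcal I$, $\calW_n(h)\gtrsim\Theta(\kappa)$.
\end{proposition}

\begin{proof}
Using noise of size $\min\{a,1\}$, we may assume that $a\le1$ and $\delta\ge0$. For a constant $\eta\in(0,1)$ chosen below, set
$$\gamma=\eta(n\kappa^3)^{-\frac1{2+s}},\qquad d=\lfloor c\gamma^{-s}/2\rfloor,\qquad m^2=\min\{\sqrt\kappa\,\gamma,\ \kappa\gamma^2/\delta\}.$$
Then $\kappa^2\gamma^2=\eta^2\Gamma(\kappa)$, so $\kappa m^2\ge\eta^2\Theta(\kappa)$. By \eqref{gam} we have $\gamma^2\le\kappa$. Together with $\delta\le\kappa$, this gives $\gamma\le m$. Since $n\kappa^3\ge n\kappa_n^3\to\infty$, we have $m\to0$, $d\to\infty$ and $\bar n:=n\kappa/(2d)\to\infty$, uniformly in $\kappa$ and $\delta$.

\emph{The model.} Let $\cX=\{0,1,\dots,d\}$, with mass $\kappa/(2d)$ at each nonzero point and the rest at $0$. Let $f^*=0$. The noise is $0$ at $x=0$ and uniform on $\{-a,a\}$ elsewhere. Take
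$$\calH=\{0\}\cup\big\{f_\sigma:\sigma\in\{-1,1\}^d\big\},\qquad f_\sigma(0)=0,\quad f_\sigma(x)=2m+\gamma\sigma_x\ \ (x\ne0).$$
In the supremum norm, $\calH$ is covered by one ball of radius $3m$, by two balls of radius $\gamma$, and by $2^d+1$ balls of any radius. Hence $(\rho,\calH)\in\calM$ for large $n$. Moreover,
$$\Var f_\sigma\ge\frac\kappa2\Big(1-\frac\kappa2\Big)m^2\ge\frac{\eta^2}4\Theta(\kappa)\qquad\text{for every }\sigma.$$
It remains to show that $\max_\sigma Q(f_\sigma)>Q(0)$ with probability bounded away from zero.

\emph{The gain from overfitting.} Below, $i$ and $j$ range over the $N$ observations with nonzero input, and $a\varsigma_i$ is the noise of observation $i$. Put
$$S_x=\sum_{i:\,x_i=x}\varsigma_i,\qquad S=\sum_xS_x,\qquad T=\sum_x|S_x|,$$
and choose $\sigma$ with $\sigma_xS_x=|S_x|$.

Since $K''\ge-1$, we have $K(w-y)\ge K(w)+ywK(w)-y^2/2$. Also $wK(w)=wK(2a)$ for $w\in\{0,\pm2a\}$. Pairs of noisy observations therefore contribute to $Q(f_\sigma)-Q(0)$ at least
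$$a\gamma K(2a)\sum_{i,j}(\varsigma_i-\varsigma_j)(\sigma_{x_i}-\sigma_{x_j})-2N^2\gamma^2\ge-2N^2\gamma^2.$$
Here the double sum equals $2NT-2S\sum_i\sigma_{x_i}$, which is nonnegative because $|S|\le T$.

Pairs of noiseless observations contribute nothing. For mixed pairs we use \eqref{split}. If $S\ge0$, then \eqref{psiell} gives
$$\sum_i\varsigma_i\psi(f_\sigma(x_i))=S\,\frac{\psi(2m+\gamma)+\psi(2m-\gamma)}2+T\,\frac{\psi(2m+\gamma)-\psi(2m-\gamma)}2\ge\frac{a\gamma T}2.$$
It also gives $\ell(f_\sigma(x_i))\le\frac92\delta m^2+\frac{81}4m^4\le25\kappa\gamma^2$. On the event $\{S\ge0,\ N\le3n\kappa/4\}$ we thus have $n-N\ge n/4$ and
$$Q(f_\sigma)-Q(0)\ge2(n-N)K(a)\Big(\frac{a\gamma T}2-25n\kappa^2\gamma^2\Big)-2n^2\kappa^2\gamma^2.$$
This is positive as soon as $T\ge C_1n\kappa^2\gamma$, where $C_1$ depends only on $\Lambda$.

\emph{The probability.} We have $\bE S_x^2=\bar n$ and $\bE S_x^4\le\bar n+3\bar n^2\le4\bar n^2$. H\"older's inequality gives $\bE|S_x|\ge\sqrt{\bar n}/2$. Thus $\bE T\ge d\sqrt{\bar n}/2$, while $\bE T^2\le d^2\bar n$. By the Paley--Zygmund inequality, $T\ge d\sqrt{\bar n}/4$ with probability at least $1/16$. Reversing all noise signs preserves $T$ and reverses $S$, so
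$$\bP\big(T\ge d\sqrt{\bar n}/4,\ S\ge0\big)\ge1/32.$$
Chebyshev's inequality gives $\bP(N>3n\kappa/4)\le8/(n\kappa)\to0$. Finally, with a constant independent of $\eta$,
$$d\sqrt{\bar n}\gtrsim\sqrt{n\kappa}\,\gamma^{-s/2}=\eta^{-1-s/2}\,n\kappa^2\gamma.$$
Fix $\eta$ so small that $d\sqrt{\bar n}/4\ge C_1n\kappa^2\gamma$. Then $f_\bz\ne0$ with probability at least $1/40$ for $n\ge n_0$.
\end{proof}

With Lemma \ref{lem:var}, this proves the lower bound in Theorem \ref{thm:rate}. Both propositions bound the probability of the strict inequality $\max_{f\ne0}Q(f)>Q(0)$ over a finite class. By Fatou's lemma, at least half of that probability survives the smoothing \eqref{smooth} when $\zeta$ is small enough. This justifies the remark on densities in Section 2.

\section{Upper bounds for the convergence rate}

Fix $(\rho,\calH)\in\calM$. Let $P$ be the law of $(X,\epsilon)$, let $P_n$ be the empirical law, and put $\nu=P_n-P$. We need a local estimate whose proof uses standard tools and is given in the appendix.

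\begin{proposition}\label{prop:local}
Let $A\subset\cX$ have mass $\alpha>0$. For $f\in\calH$, let $m_f$ and $\tau_f^2$ be the mean and variance of $(f-f^*)(X)$ given $X\in A$, and put $w_f=(f-f^*-m_f)\id_A$. If $\theta\ge(n\alpha)^{-1/(2+s)}$ and $\xi\in\RR$, then
$$\bigg(\bE\sup_{f\in\calH}\frac{|\nu[e^{\ri\xi\epsilon}(e^{-\ri\xi w_f}-1)]|^2}{(\tau_f+\theta)^2}\bigg)^{1/2}\lesssim|\xi|\sqrt{\frac\alpha n}\;\theta^{-s/2}.$$
\end{proposition}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:rate}]
Since $\calW_n(h)\lesssim1$, we may assume that $\delta_-$ is below any prescribed positive constant.

\emph{Step 1: growth of the information error.} Let $a'=\max\{a,1\}$, and let $\widetilde D$ be the functional $D$ for the noise $\epsilon/a'$. Put $v(x)=\bE((\epsilon/a')^2|X=x)$, so that $0\le v\le1-\delta_+$. Name the sets $\{v>\frac12\}$ and $\{v\le\frac12\}$ as $A$ and $B$, in such a way that $\alpha=\px(A)\le\frac12$. By \eqref{lambda}, $\lambda(v(x),v(u))$ is at least $\frac12$ on $A\times A$ and on $B\times B$, and at least $\delta_+/2$ on $A\times B$.

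For $f\in\calH$, let $g$ be $f-f^*$ minus its conditional mean on $B$. Write
$$\beta^2=\bE(g^2|B),\qquad m=\bE(g|A),\qquad\tau^2=\Var(g|A),\qquad\omega=\int_Ag^2d\px=\alpha(\tau^2+m^2).$$
Then $\Var(f-f^*)\le\beta^2+\omega$. If $\alpha=0$, all terms involving $A$ are omitted. Apply \eqref{compare} to $\widetilde D$, using $|t_{xu}|\le4M$ and, on $A\times B$, Jensen's inequality. This gives
\begin{equation}\label{growth}
\widetilde D(f)\gtrsim\beta^2+\alpha^2\tau^2+\delta_+\omega+\omega^2/\alpha.
\end{equation}
If $W$ is symmetric and $|W|\le2$, then
$$\bE[K(rW)-K(rW-t)]=\bE\big[K(rW)-\tfrac12K(rW-t)-\tfrac12K(rW+t)\big].$$
The derivative of this expression in $r$ is at most $\|K'''\|_\infty t^2$ in absolute value. As $a'-1\le\delta_-$, it follows that $|D(f)-\widetilde D(f)|\lesssim\delta_-(\beta^2+\omega)$.

Set $\kappa=\max\{\alpha,\delta_+,\kappa_n\}\in\mathcal I$ and
$$J=\beta^2+\alpha\kappa\tau^2+\delta_+\omega+\omega^2/\alpha.$$
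If $\kappa$ equals $\alpha$ or $\delta_+$, then \eqref{growth} controls $\alpha\kappa\tau^2$ directly. If $\kappa=\kappa_n$, then \eqref{gam} gives $\alpha\kappa\tau^2\le\kappa\omega\le\omega^2/\alpha+\alpha\kappa^2\le\omega^2/\alpha+\Gamma(\kappa)$. In all cases $J\lesssim D(f)+\Gamma(\kappa)+\delta_-(\beta^2+\omega)$. Since $\delta_-$ is small and $\omega\le\sqrt J$, we conclude that
\begin{equation}\label{J}
J\lesssim D(f)+\Gamma(\kappa)+\delta_-^2.
\end{equation}

\emph{Step 2: the sample error.} Let $\xi$ be standard normal, so that $K(t)=\bE_\xi e^{\ri\xi t}$. Put $\phi_g=Pe^{\ri\xi(\epsilon-g)}$ and $\Delta_g=\nu e^{\ri\xi(\epsilon-g)}$. Then
$$n^{-2}Q(f)=\bE_\xi|\phi_g+\Delta_g|^2,\qquad D(f)=\bE_\xi\big(|\phi_0|^2-|\phi_g|^2\big).$$
From now on take $f=f_\bz$. We have $Q(f)\ge Q(f^*)$, $|\phi_g|\le1$ and $|\Delta_g|,|\Delta_0|\le2$. Hence
\begin{align}
D(f)&\le\bE_\xi\Big[2\,{\rm Re}\big(\overline{\phi_g}\Delta_g-\overline{\phi_0}\Delta_0\big)+|\Delta_g|^2-|\Delta_0|^2\Big]\notag\\
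&\le\bE_\xi\Big[6|\Delta_g-\Delta_0|+2|\xi|(\beta+\sqrt\omega)|\Delta_0|\Big].\label{basic}
\end{align}
Here $\bE|\Delta_0|^2\le1/n$, and
$$\Delta_g-\Delta_0=\nu\big[\id_Be^{\ri\xi\epsilon}(e^{-\ri\xi g}-1)\big]
+e^{-\ri\xi m}\nu\big[\id_Ae^{\ri\xi\epsilon}(e^{-\ri\xi(g-m)}-1)\big]
+(e^{-\ri\xi m}-1)\,\nu\big[\id_Ae^{\ri\xi\epsilon}\big].$$
For the first term, apply Proposition \ref{prop:local} on $B$ with $\theta=2n^{-1/(2+s)}=2\sqrt{\Gamma(1)}$. For the second, apply it on $A$ with $\theta=(n\alpha\kappa^2)^{-1/(2+s)}$. This choice satisfies
$$\sqrt{\alpha/n}\;\theta^{-s/2}=\alpha\kappa\theta,\qquad \alpha\kappa\theta^2=(\alpha/\kappa)^{\frac s{2+s}}\Gamma(\kappa)\le\Gamma(\kappa),$$
so that $\alpha\kappa\theta(\tau+\theta)\le\sqrt{\Gamma(\kappa)J}+\Gamma(\kappa)$. For the third term, use $\bE|\nu[\id_Ae^{\ri\xi\epsilon}]|^2\le\alpha/n$ and $\alpha m^2\le\omega$.

Let $\kappa'\in\{\kappa,1\}$ be the point with the larger value of $\Gamma$. We integrate these estimates over $\xi$ by Minkowski's inequality. By \eqref{basic}, there is a random variable $Z\ge1$ with $\bE Z^2\lesssim1$ such that
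$$D(f_\bz)\le Z\Big(\sqrt{\Gamma(\kappa')J}+\Gamma(\kappa')+\sqrt{\omega/n}\Big).$$

\emph{Step 3: conclusion.} Combining this with \eqref{J} gives
$$\beta^2+\delta_+\omega+\omega^2/\alpha\le J\lesssim Z^2\Gamma(\kappa')+Z\sqrt{\omega/n}+\delta_-^2.$$
Suppose the first term on the right is the largest. Then $\omega\lesssim Z^2\Theta(\kappa')$, because $\alpha\le\kappa'$. Also $\beta^2\lesssim Z^2\Gamma(\kappa')\le Z^2\Theta(\kappa')$, by \eqref{gam} and $\delta_+\le1$. If the second term is the largest, then $\omega\lesssim Z^2\min\{n^{-1/3},(n\delta_+^2)^{-1}\}$ and $\beta^2\lesssim\omega+Z^2/n$. If the third is the largest, then $\beta^2+\omega\lesssim\delta_-$. By Lemma \ref{lem:var}, in each case $\Var(f_\bz-f^*)\lesssim Z^2\Psi_n(\delta)$. Taking expectations completes the proof.
\end{proof}

\section{Consistency on a prescribed set of bandwidths}

We return to the original scale and use the Fourier representation from \cite[Section 7.1]{FHWZ}. Write $\widehat p(\xi)=\int p(x)e^{-\ri x\xi}dx$. For even, bounded, integrable functions $p,p'$ and $h\ge0$, define
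$$L_{p,p'}(h,t)=\frac1{2\pi}\int_\RR\widehat p(\xi)\widehat{p'}(\xi)\,e^{-h^2\xi^2/2}(1-\cos\xi t)\,d\xi.$$
If $f^*=0$ and the noise densities $p_x$ are even and uniformly bounded, Plancherel's formula gives
\begin{equation}\label{fourier}
\calE_h(f)-\calE_h(0)=\iint L_{p_x,p_u}\big(h,f(x)-f(u)\big)\,d\px(x)\,d\px(u).
\end{equation}
This also holds for $h=0$, with $\calE_0(f)=-e^{-\calR(f)}$.

Let $q$ be the uniform density on $[-1,1]$, so that $\widehat q(\xi)=\sin\xi/\xi$, and let $\Omega_0=(2\pi/5,\pi/2)$. The intervals $l\Omega_0$, $l\in\{1,2,3,5\}$, are pairwise disjoint and lie outside $[-1,1]$. On them $\widehat q$ has signs $+,+,-,+$, respectively. For $\Omega\subset\Omega_0$, let $\Omega^*$ be the union of the eight sets $\pm l\Omega$. The next lemma produces a noise law that conflicts with $q$ only inside a chosen window of bandwidths.

\begin{lemma}\label{lem:window}
Let $0<h_1<h_2$, let $I\subset(h_1,h_2)$ be a compact interval, and let $\Omega\subset\Omega_0$ be an open interval. There are an even probability density $p$ of finite variance, a number $t_0\in(2,\frac52)$ and a number $r>0$ such that
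\begin{enumerate}
\item $\widehat p\ge0$, and $\widehat p=0$ outside $[-1,1]\cup\Omega^*$;
\item $L_{p,q}(h,t)>0$ for all $t\ne0$ and $h\in[0,\infty)\setminus(h_1,h_2)$;
\item for $h\in I$ we have $L_{p,q}(h,t_0)\le-2r$, while $L_{p,p'}(h,t_0)\le r$ for every bounded even probability density $p'$ with $\widehat{p'}=0$ on $\Omega^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Sums over $l$ run through $\{1,2,3,5\}$. For $w\in\Omega$ put $z_j=e^{-4h_j^2w^2}$ for $j=1,2$, and
$$b_1=z_1z_2(z_1+z_2),\qquad b_2=12,\qquad b_3=-(z_1^2+z_1z_2+z_2^2),\qquad b_5=1.$$
With $y=e^{-h^2w^2/2}\in(0,1]$, define
$$T_w(h,t)=\sum_lb_l\,y^{l^2}(1-\cos lt),$$
$$\Pi_w(h)=b_1y+b_3y^9+b_5y^{25}=y(y^8-z_1)(y^8-z_2)(y^8+z_1+z_2).$$
Thus $\Pi_w(h)<0$ exactly when $h_1<h<h_2$. We have $|b_3|\le3$, $|\cos t-\cos3t|\le4\sin^2t$ and $|\cos t-\cos5t|=2|\sin2t\sin3t|\le12\sin^2t$. Consequently
\begin{equation}\label{trig}
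T_w(h,t)\ge\Pi_w(h)(1-\cos t)+(24y^4-12y^9-12y^{25})\sin^2t\ge\Pi_w(h)(1-\cos t).
\end{equation}
At $t=\pi$ there is equality: $T_w(h,\pi)=2\Pi_w(h)$.

The functions $c_l(w)=b_l(w)/\widehat q(lw)$ are smooth and positive on $\Omega$. Fix $w_0\in\Omega$ and a smooth probability density $\chi$ supported on $[-1,1]$. For small $\eta\in(0,1)$, the density $\chi_\eta(w)=\eta^{-1}\chi((w-w_0)/\eta)$ is supported in $\Omega$. Put
$$u(x)=\int\chi_\eta(w)\sum_lc_l(w)\cos(lwx)\,dw,\qquad V(x)=\int_{1/8}^{1/4}\Big(\frac{\sin\zeta x}{\zeta x}\Big)^4d\zeta.$$
Then $\widehat u\ge0$ is supported in $\Omega^*$. Four integrations by parts give $|u(x)|\le C(1+\eta|x|)^{-4}$, with $C$ independent of small $\eta$. Also $\widehat V\ge0$ is supported in $[-1,1]$. The function $V$ is positive and $x^4V(x)$ has a positive limit at infinity, so $V(x)\asymp(1+|x|)^{-4}$. For a constant $C_2$ independent of $\eta$, the function
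$$\widetilde p(x)=u(x)+C_2V(\eta x)$$
is therefore positive. Let $p=\widetilde p/\int\widetilde p$. This density has finite variance and satisfies (i).

By the choice of $c_l$,
$$L_{\widetilde p,q}(h,t)=\int\chi_\eta(w)\,T_w(h,wt)\,dw+\frac{C_2}{2\pi}\int_{-1}^1\widehat V(\xi)\,\widehat q(\eta\xi)\,e^{-h^2\eta^2\xi^2/2}(1-\cos\eta\xi t)\,d\xi.$$
The second term is positive for $t\ne0$ and is at most $C_2\eta^2t^2$. With \eqref{trig}, this proves (ii).

Take $t_0=\pi/w_0$. As $\eta\to0$, $L_{\widetilde p,q}(h,t_0)$ tends to $2\Pi_{w_0}(h)$ uniformly on $I$, and this limit has a negative maximum on $I$. For $p'$ as in (iii), the term $u$ does not contribute, so $L_{\widetilde p,p'}(h,t_0)\le C_2\eta^2t_0^2$. A sufficiently small $\eta$ gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:closed}]
If $F=(0,\infty)$, take independent Gaussian noise and any finite bounded class containing $f^*$. Otherwise write $(0,\infty)\setminus F=\bigcup_{k\ge1}I_k$, where each $I_k$ is a compact interval. Enclose $I_k$ in a bounded open interval that is disjoint from $F$ and has a positive left endpoint. Choose pairwise disjoint open intervals $\Omega_k\subset\Omega_0$. Lemma \ref{lem:window} then gives $p_k$, $t_k$ and $r_k$.

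Let $\cX=\{0,1,2,\dots\}$ with the discrete metric, and let $f^*=0$. The point $0$ has mass $\frac12$ and noise density $q$. The point $k\ge1$ has noise density $p_k$ and mass $\alpha_k>0$. We choose the masses to sum to $\frac12$ and to decrease so fast that $\bE\epsilon^2<\infty$. Since $|\widehat{p_k}|\le\id_{[-8,8]}$, all the densities are bounded by $3$. Take
$$\calH=\{0\}\cup\{f_k:k\ge1\},\qquad f_k=t_k\id_{\{k\}}.$$
Under any probability measure, at most $7\varepsilon^{-2}$ of the $f_k$ have $L^2$ norm at least $\varepsilon$. Hence $\calN_2(\calH,\varepsilon)\le1+7\varepsilon^{-2}$, and the covering condition holds for every $s\in(0,2)$ with a suitable $c$.

Let $h\in F\cup\{0\}$. Then $L_{q,q}\ge0$ and $L_{p_j,p_k}\ge0$, because their integrands are nonnegative. Moreover $L_{p_k,q}(h,t)>0$ for $t\ne0$. By \eqref{fourier}, the minimizers of $\calE_h$ are exactly the constants. The case $h=0$ shows that $f^*$ minimizes $\calR$, so the pair is admissible.

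Since $\Var f_k\to0$, regression consistency follows once $\bP(f_\bz=f_k)\to0$ for each fixed $k$. For fixed $h\in F$ this follows from $\calE_h(f_k)>\calE_h(0)$ and the law of large numbers, which proves (i). When $h\to0$ and $h^2\sqrt n\to\infty$, it follows from $\calR(f_k)>\calR(0)$, because $\calR(f_\bz)\to\inf\calR$ in probability for every admissible pair \cite[Theorem 2.3]{FHWZ}. When $h\to\infty$, dominated convergence and the law of large numbers give, for each $f\in\calH$,
$$\frac1{n^2}\sum_{i,j}h^2\Big(1-e^{-(e_i-e_j)^2/(2h^2)}\Big)\longrightarrow\bE\epsilon^2+\Var f\qquad\text{in probability}.$$
The left side is minimized by $f_\bz$, so again $\bP(f_\bz=f_k)\to0$. This proves (iii).

Finally let $h\notin F$, say $h\in I_k$. For $j\ne k$, $\widehat{p_j}$ vanishes on $\Omega_k^*$. By \eqref{fourier} and Lemma \ref{lem:window}(iii),
$$\calE_h(f_k)-\calE_h(0)=2\alpha_k\Big(\tfrac12L_{p_k,q}(h,t_k)+\sum_{j\ge1,\,j\ne k}\alpha_jL_{p_k,p_j}(h,t_k)\Big)\le-\alpha_kr_k.$$
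So $\calE_{h,\bz}(f_\bz)-\calE_{h,\bz}(0)\le-\alpha_kr_k/2$ with probability tending to one. On the other hand, for every $j>j_0$,
$$|\calE_{h,\bz}(f_j)-\calE_{h,\bz}(0)|\le2G_h(0)\,\frac{\#\{i:x_i>j_0\}}n.$$
For a large fixed $j_0$, the right side is below $\alpha_kr_k/2$ with probability tending to one. Hence $f_\bz\in\{f_1,\dots,f_{j_0}\}$ with probability tending to one. Each of these functions has positive variance, which proves (ii).
\end{proof}

\appendix
\section*{Appendix: Proof of Proposition \ref{prop:local}}
\setcounter{section}{1}
\setcounter{equation}{0}

We use two published inequalities. Let $\mathcal U$ be a class of real functions with envelope $U\le1$, and let $Y=\sup_{u\in\mathcal U}|\nu u|$. Define
$$\mathcal J(r)=\sup_\mu\int_0^r\sqrt{1+\log\calN\big(\mathcal U,\varepsilon\|U\|_{L^2(\mu)},L^2(\mu)\big)}\,d\varepsilon,$$
where $\mu$ ranges over finitely supported probability measures. Suppose that $r\in(0,1)$ and that $Pu^2<r^2PU^2$ for all $u\in\mathcal U$. Then, with universal constants,
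\begin{equation}\label{tools}
\bE Y\lesssim\mathcal J(r)\sqrt{\frac{PU^2}n}+\frac{\mathcal J(r)^2}{r^2n},\qquad
\bE(Y-\bE Y)^2\lesssim\frac{r^2PU^2+\bE Y}n.
\end{equation}
The first is \cite[Theorem 2.1]{VW}. The second is the variance bound for suprema of bounded empirical processes \cite[Chapter 11]{BLM}.

We may assume that $\xi\ne0$. Put $u_f=e^{\ri\xi\epsilon}(e^{-\ri\xi w_f}-1)/(4M\xi)$. Then
$$|u_f|\le\id_A,\qquad P|u_f|^2\le\frac{\alpha\tau_f^2}{16M^2},\qquad |u_f-u_{f'}|\le\frac{|f-f'|+|m_f-m_{f'}|}{4M}\,\id_A.$$
The covering bound for $\calH$ extends to all finitely supported measures, with a change of constant, by rational approximation of the weights. Cover $\calH$ under the conditional law of the input given $A$, and cover the range $[-2M,2M]$ of $m_f$ by a grid. This shows that the real and imaginary parts of any subfamily of $\{u_f\}$, with envelope $\id_A$, satisfy $\mathcal J(r)\lesssim r^{1-s/2}$.

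Let $Y_R=\sup\{|\nu u_f|:\tau_f\le R\}$. We claim that
\begin{equation}\label{ball}
(\bE Y_R^2)^{1/2}\lesssim\sqrt{\alpha/n}\;R^{1-s/2}\qquad\text{for }R\ge(n\alpha)^{-1/(2+s)}.
\end{equation}
If $n\alpha<1$, then $R>1$ and $Y_R\le(P_n+P)\id_A$. The $L^2$ norm of the last quantity is at most $2\alpha+\sqrt{\alpha/n}\le3\sqrt{\alpha/n}$, so \eqref{ball} holds.

If $n\alpha\ge1$, let $R'=\min\{R,2M\}$. Then $Y_R=Y_{R'}$ and $R'\gtrsim(n\alpha)^{-1/(2+s)}$. With $b=\sqrt{\alpha/n}\,(R')^{1-s/2}$, it follows that
$$\frac1n\lesssim\frac{(R')^{-s}}n\lesssim b,\qquad\frac{\alpha(R')^2}n\lesssim b^2.$$
Apply \eqref{tools} to the real and imaginary parts with $r=R'/(3M)$. This gives $\bE Y_R^2\lesssim b^2$, which proves \eqref{ball}.

Splitting $\calH$ according to the dyadic size of $\tau_f$, we obtain
$$\sup_{f\in\calH}\frac{|\nu u_f|}{\tau_f+\theta}\le\sum_{j\ge0}\frac{Y_{2^j\theta}}{2^{j-1}\theta}.$$
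By \eqref{ball}, the $L^2$ norm of the right side is at most a constant times $\sqrt{\alpha/n}\,\theta^{-s/2}\sum_{j\ge0}2^{-js/2}$. Multiplying by $4M|\xi|$ proves the proposition. \qed

\end{document}
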